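# FAST ALGORITHMS FOR OPTIMIZING OVER PROJECTIONS OF SYSTEMS WITH TWO VARIABLES PER INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Naor showed that a feasible solution of $m$ linear inequalities in $n$ variables, with at most two variables per inequality, can be found in $O(mn^2\log m)$ arithmetic operations. Their theorem is extended here to programs that also have a linear objective function and $p$ inequalities of arbitrary length, provided that these involve only $k$ of the variables. The algorithm is deterministic. Its additional cost is $O(k^3mn\log^4 m)$ operations and $O(k^2n\log^2 m)$ linear programs in $k+1$ variables, so the exponents of $m$ and $n$ do not depend on $k$. For $m$ polynomial in $n$ and a constant $c>0$, the total is still $O(mn^2\log m)$ if $p=0$ and $k\le n^c$, or if $p\le m$ and $k\le c\log n/\log\log n$. The same bounds hold when some of the other variables are universally quantified over given bounded intervals, in any order. An algorithm for a fixed number of integer variables is also obtained.

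**Key words.** linear programming, integer programming, Fourier–Motzkin elimination, parametric search

**AMS subject classifications.** 05C85, 68Q25, 90C05, 90C11

## 1. Introduction.

Let $S$ be a system of $m$ linear inequalities in $n$ real variables, each inequality containing at most two of them. We assume that $m\ge n\ge2$, and we count arithmetic operations and comparisons. Algorithms for the feasibility of $S$ descend from the work of Shostak [26] and of Aspvall and Shiloach [2]. The first strongly polynomial one is due to Megiddo [21]. It was improved by Cohen and Megiddo [9] and by Hochbaum and Naor [15], whose deterministic algorithm takes $O(mn^2\log m)$ operations. With randomization, Karczmarz [18] achieved $\tilde O(mn+n^{3/2}m^{3/4})$ expected time.

The algorithm of [15] is an implementation of Fourier–Motzkin elimination. It keeps the system small by restricting the range of each variable before eliminating it. This preserves feasibility, but it loses the projection of the polyhedron onto the remaining variables, which is what the elimination normally computes. For the unrestricted elimination there is only the quasi-polynomial bound of Nelson [23]. Accordingly, the algorithm does not apply once an objective function, or a single inequality with three variables, is added to $S$.

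We study such additions. A set of $k\ge1$ variables is *designated*, and $y\in\mathbb R^k$ denotes their values. The problem is

$$
\max\ w\cdot y\quad\text{subject to } S \text{ and to } p \text{ arbitrary linear inequalities in } y. \tag{1.1}
$$

The $p$ additional inequalities are called *side inequalities*. The case $w=0$, $p=0$ is the problem of [15].

Megiddo [21] treated objectives with two variables. For fixed $k$, multidimensional parametric search [8], [24] solves (1.1) in strongly polynomial time, but its direct application gives an exponent that grows with $k$. The exponential dependence on the length of the objective is noted in the introduction of [15]. For $p=0$, Dadush, Koh, Natura, Olver, and Végh [10], [11] have since given a strongly polynomial interior point method for all objectives, and a recent preprint [27] announces a strongly polynomial algorithm for general linear programs. Both bounds are polynomials of much higher degree than $mn^2$. The fast interior point methods of [16], [17] return approximate solutions, in time that depends on the numerical data.

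Our main result (Theorem 3.3) is that (1.1) can be solved exactly and deterministically in

$$
O\big(mn^2\log m+k^3mn\log^4 m+R\,n\log^2 m\big)
$$

operations, where $R=k^{O(1)}$ if $p=0$, and $R=k^{O(k)}(p+1)$ in general. The first term is the cost of a constant number of calls to the algorithm of [15], which we use as it stands. Thus plain feasibility is not made faster. The gain is that a much larger class of programs is solved in the same time. For $m$ polynomial in $n$, this class includes all objectives with up to $n^{c}$ variables, for a constant $c>0$.

The algorithm rests on two facts.

- The projection onto the designated variables need not be written down. Its inequalities can be placed at the leaves of $2k$ search trees of depth $O(n\log^2 m)$, and any leaf can be reached in $O(m\log m)$ operations.
- In each tree, the leaves violated by a point lie together, around one coordinate of that point. This allows the leaves to be reweighted without being listed. The $2k$ searches then run side by side, whereas multidimensional parametric search nests one inside another.

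The trees come from Megiddo's parametric simulation [22], applied to a shortest path algorithm of the kind described by Knuth [19]. The reweighting is Clarkson's [7], with the random sample replaced by a net as in [4]. Our contribution is to run this reweighting on the leaves of the simulation.

We also consider two extensions. If the data are $s$-bit integers, $k$ is fixed, $p=0$, and the designated variables must be integral, then (1.1) takes $O(mn^2\log m+mn\log^4m+n^2s\log^2m)$ operations (Theorem 3.4). Polynomial solvability of this case is due to Lenstra [20]. In contrast to the pseudo-polynomial algorithms of [15, §3], neither monotonicity nor bounded ranges are needed.

Finally, the undesignated variables may carry any sequence of quantifiers, with each universal variable ranging over a given bounded interval. The bound of Theorem 3.3 is unchanged (Theorem 4.1). This parallels the treatment of quantified 2-SAT by Aspvall, Plass, and Tarjan [1]. It exploits closure under a majority operation, as Chen [6] does for finite domains.

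## 2. Implicit Fourier–Motzkin elimination.

Let $Q\subseteq\mathbb R^k$ be the projection of the solution set of $S$ onto the designated variables. In this section we describe $Q$ by functions of one variable and show how to search their linear pieces.

**2.1. Describing the projection.** We first pass to a monotone system, by the reduction of [13]. A *literal* is a variable or its negative, and $\bar v$ is the literal opposite to $v$. Every inequality of $S$ can be written as $\alpha u+\beta v\le c$, with literals $u,v$ and $\alpha,\beta\ge0$. Introduce an unknown $X(v)$ for each literal, and replace the inequality by

$$
\alpha X(u)-\beta X(\bar v)\le c,\qquad \beta X(v)-\alpha X(\bar u)\le c .
$$

Let $P\subseteq\mathbb R^{2n}$ be the resulting polyhedron. Its inequalities are bounds on single unknowns, or have the form $X(u)\le f(X(v))$ with $f$ affine and increasing. We call the latter an *arc* from $v$ to $u$. It follows that $P$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$.

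The *mirror image* $X^*(v)=-X(\bar v)$ of a point of $P$ also lies in $P$. The solutions of $S$ are exactly the points of $P$ with $X=X^*$. In particular, $(X+X^*)/2$ is a solution of $S$ for every $X\in P$.

Assume that $P$ is nonempty. Let $I_v$ be the closed interval of values of $X(v)$ on $P$. A literal is *constant* if this interval is a point. For literals $a,b$ and $\lambda\in I_b$, put

$$
F_{ab}(\lambda)=\sup\{X(a): X\in P,\ X(b)\le\lambda\}.
$$

This is the value of a linear program as a function of its right-hand side. Hence it is either $+\infty$ throughout $I_b$, or it is finite, attained, continuous, concave, and piecewise linear.

For a designated literal $v$, write $y(v)$ for its value at $y$. The next lemma is an instance of the Baker–Pixley theorem [3].

LEMMA 2.1. *A point $y$ lies in $Q$ if and only if $y(b)\in I_b$ and $y(a)\le F_{ab}(y(b))$ for all designated literals $a,b$.*

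*Proof.* The conditions are clearly necessary. If they hold, choose for each pair $a,b$ a point $X^{ab}\in P$ with $X^{ab}(a)\ge y(a)$ and $X^{ab}(b)\le y(b)$. Let $X=\bigvee_a\bigwedge_b X^{ab}$, a point of $P$.

Fix a designated literal $v$. Every inner minimum is at most $y(v)$ in coordinate $v$, and the one with $a=v$ is at least $y(v)$. So $X(v)=y(v)$, and $(X+X^*)/2$ is a solution of $S$ that extends $y$. □

**2.2. Evaluating the functions.** Let $P_M=P\cap[-M,M]^{2n}$, and let $lo$ and $hi$ be its least and greatest points. We use the following result.

PROCEDURE 2.1 [15, Theorem 2.2 and §3.1]. *In $O(mn^2\log m)$ operations one can solve a system with two variables per inequality or find it infeasible. For a feasible, bounded, monotone system one can also compute the least and greatest solutions.*

This procedure only compares linear combinations of the right-hand sides. We may therefore treat $M$ as an indeterminate and decide every comparison for $M\to\infty$, at constant overhead. We learn whether $P$ is empty, and otherwise obtain $lo$ and $hi$ as affine functions of $M$, valid for all large $M$. Their limits are the endpoints of the intervals $I_v$.

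The segment from $lo$ to $hi$ plays the role of a potential function in a shortest path computation. For a nonconstant literal $v$ and a number $t$, define the *key*

$$
\kappa(v,t)=\frac{t-lo(v)}{hi(v)-lo(v)} .
$$

The point $lo+\theta(hi-lo)$ belongs to $P$ for $0\le\theta\le1$. Thus every arc $X(u)\le f(X(v))$ between nonconstant literals satisfies

$$
\kappa(u,f(t))\ge\kappa(v,t)\qquad\text{for } lo(v)\le t\le hi(v). \tag{2.1}
$$

PROCEDURE 2.2. The input is a nonconstant literal $b$ and a value $\lambda\in I_b$. Constant literals are labeled with their values and take no further part.

1. Start with the candidate $(b,\lambda)$ and the candidates $(v,hi(v))$ for all nonconstant $v$.
2. Choose a candidate $(v,t)$ of least key. Label $v$ with $t$, and remove all candidates for $v$.
3. For each arc $X(u)\le f(X(v))$ with $u$ unlabeled, add the candidate $(u,f(t))$.
4. Return to step 2 until all literals are labeled.

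LEMMA 2.2. *For large $M$, the labels form the greatest point of $P_M$ with $X(b)\le\lambda$.*

*Proof.* By induction, every candidate is a valid upper bound for all such points. The initial keys lie in $[0,1]$, and every unlabeled literal has a candidate of key $1$. By (2.1), the chosen keys are therefore nondecreasing and lie in $[0,1]$.

So the labels lie between $lo$ and $hi$. They thus satisfy every inequality that contains at most one nonconstant literal. Consider any other arc, from $v$ to $u$. If $u$ is labeled after $v$, the arc holds by step 3. Otherwise the key chosen for $u$ is at most the key chosen for $v$, and the arc holds by (2.1). Finally, the label of $b$ is at most $\lambda$. □

As $M\to\infty$, the label of $a$ tends to $F_{ab}(\lambda)$. The label is affine in $M$, so it either equals $F_{ab}(\lambda)$ or tends to infinity.

**2.3. The search trees.** A *search tree* on an interval is a binary tree whose root is that interval. Each internal node is split at an interior point into two closed intervals, its children. A *walk* goes from the root to a leaf. At each node the walk is shown the splitting point and chooses a child.

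THEOREM 2.3. *For each nonconstant literal $b$ there is a search tree on $I_b$, of depth at most $D=O(n\log^2m)$, such that every finite $F_{ab}$ is affine on each leaf. Given $lo$ and $hi$, a walk takes $O(m\log m)$ operations and yields all these affine functions for the leaf that it reaches.*

*Proof.* We implement Procedure 2.2 with a balanced tournament. It has one slot for each initial candidate and one for each arc, so its height is $O(\log m)$. Labeling $v$ changes $s_v$ slots, where $\sum_v s_v=O(m)$. We recompute the ancestors of these slots level by level. This takes $O(\log m)$ batches, each of at most $s_v$ independent comparisons. Building the tournament takes $O(\log m)$ batches as well. In all there are $O(n\log m)$ batches and $O(m\log m)$ comparisons.

Now run the procedure with $\lambda$ unspecified, maintaining an interval $J$ that is initially $I_b$. The value of each candidate is affine in $(\lambda,M)$. After clearing the positive denominators, comparing two keys means finding the sign of a polynomial in $M$. This polynomial has degree at most two, and its coefficients are affine in $\lambda$.

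If all coefficients vanish identically, the comparison is a tie and is broken by a fixed rule. Otherwise take the highest coefficient that does not vanish identically. It determines the sign for large $M$, except at its root, if it has one. Call that root the *critical value* of the comparison.

To resolve a batch, split $J$ at the median of the critical values in its interior, and continue with one of the two parts. Repeat until no critical value remains in the interior. With linear-time selection, this takes $O(\log m)$ splits and work proportional to the size of the batch. All comparisons of the batch then have fixed outcomes on the interior of $J$.

These splits define the tree, and the bounds on depth and work follow. Let $\lambda$ be interior to a leaf. For all large $M$, the simulated run is a correct run of Procedure 2.2 at $\lambda$. Hence the final labels give $F_{ab}$ on the interior of the leaf, and by continuity on the whole leaf. □

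The trees are never stored. If $J$ is a leaf of the tree of $b$ and $F_{ab}$ is finite, let $g_{aJ}$ be the affine function equal to $F_{ab}$ on $J$. By concavity, $g_{aJ}\ge F_{ab}$ throughout $I_b$. The *inequalities of $J$* are

$$
y(a)\le g_{aJ}(y(b))\qquad(a\text{ designated},\ F_{ab}\text{ finite}). \tag{2.2}
$$

Each has at most two variables.

Let $\mathcal F$ consist of the bounds $y(b)\in I_b$ for all designated literals $b$, and of the inequalities of all leaves in the trees of the nonconstant ones. For constant $b$ we have $F_{ab}=\sup I_a$, so the corresponding condition of Lemma 2.1 is already among the bounds. Hence *the finite family $\mathcal F$ defines $Q$*. Membership of a given point in $Q$ can be tested with one walk per tree, to a leaf that contains $y(b)$.

## 3. Optimizing over the projection.

We treat real and integer designated variables together. A point $y$ is *admissible* if it satisfies the side inequalities and, in the integer case, is integral. In the integer case the data are assumed rational.

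Order the points by writing $y\prec y'$ when

$$
(-w\cdot y,\ \|y\|_\infty,\ y_1,\dots,y_k)
$$

is lexicographically smaller than the same vector for $y'$. We seek the least admissible point $y^\circ$ of $Q$. Once it is known, we fix the designated variables in $S$ and find the other variables by Procedure 2.1.

A *relaxation* is obtained by selecting some leaves of each tree, always including the first and the last. It consists of the side inequalities, the bounds in $\mathcal F$, and the inequalities of the selected leaves. To *solve* it is to find its least admissible point, or to report that it has no admissible point.

Unboundedness is easily dealt with. By concavity, the slope of $g_{aJ}$ lies between the slopes for the first and last leaves. So the homogeneous part of every inequality (2.2) is a convex combination of the homogeneous parts of two selected ones. All relaxations therefore have the same recession cone as the full system, consisting of $\mathcal F$ and the side inequalities.

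We first run the algorithm below with $w=0$, which decides feasibility. Suppose the problem is feasible. If $w$ is positive on some direction of the common recession cone, the problem is unbounded. This can be tested on any one relaxation. Otherwise $w\cdot y$ attains its maximum over the admissible points of every relaxation, and of $Q$; for the integer case see [25, §16.2]. The second coordinate of the order then confines the choice to a compact set. We may thus assume that every system considered below has a least admissible point whenever it has an admissible point at all.

**3.1. Reweighting the leaves.** Put $h=k+1$ in the real case and $h=2^k$ in the integer case. We use the theorems of Helly and of Doignon [12]: if finitely many convex subsets of $\mathbb R^k$ have no common real (respectively, integer) point, then the same is true of some $h$ or fewer of them.

In each tree, give the root the *address* $[0,1]$, and give the children of a node the two halves of its address, in order. The leaves then have consecutive addresses, each of length at least $2^{-D}$. For the tree of $b$ we maintain a positive step function $\rho_b$ on $[0,1]$, initially $1$. The *weight* of a leaf is the integral of $\rho_b$ over its address. A round of the algorithm is as follows.

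1. For each tree, find points $0=q_0<q_1<\dots<q_{2h}=1$ that divide the integral of $\rho_b$ into $2h$ equal parts. For each $q_i$, walk to a leaf whose address contains it, and select that leaf.
2. Solve the resulting relaxation. If it has no admissible point, stop and report infeasibility. Otherwise let $y$ be its solution.
3. If $y\in Q$, stop and return $y$.
4. For each tree in which $y(b)$ belongs to no selected leaf, find the two consecutive selected leaves between which it lies. Call the leaves strictly between these two the *gap*. Double $\rho_b$ on the addresses of the gap.

A relaxation contains all admissible points of $Q$, so the answers in steps 2 and 3 are correct. Step 4 needs only the intervals and addresses of the selected leaves. The following lemma shows that it nevertheless catches every violated inequality.

LEMMA 3.1. *If the point $y$ of step 2 violates an inequality of a leaf $J'$, then $J'$ belongs to the gap of its tree.*

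*Proof.* Let $J'$ be a leaf of the tree of $b$, and fix a designated literal $a$ with $F_{ab}$ finite. If $y(b)$ lies in a selected leaf $J$, then

$$
y(a)\le g_{aJ}(y(b))=F_{ab}(y(b))\le g_{aJ'}(y(b)),
$$

so nothing is violated.

Otherwise the tree has a gap. Suppose that $J'$ is neither selected nor in the gap. Let $J$ be the selected leaf that borders the gap on the side of $J'$. The affine function $g_{aJ'}-g_{aJ}$ is nonnegative on $J$ and nonpositive on $J'$. Since $J$ lies between $y(b)$ and $J'$, this function is nonnegative at $y(b)$. Hence $y(a)\le g_{aJ}(y(b))\le g_{aJ'}(y(b))$. □

THEOREM 3.2. *The algorithm stops after at most $4hD+1$ rounds. Each round solves one relaxation, with $O(k^2h)$ inequalities besides the side inequalities. The remaining work is $O(kh^2mn\log^4m)$ in total.*

*Proof.* If $y^\circ$ exists, let $C$ be the set of real points $y\prec y^\circ$ that satisfy the side inequalities. If it does not, let $C$ be the set of all real points that satisfy them. The coordinates of the vector defining $\prec$ are convex functions of $y$, so $C$ is convex.

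No admissible point of $C$ satisfies all of $\mathcal F$. By the theorem of Helly or Doignon, there is a family $\mathcal B\subseteq\mathcal F$ of at most $h$ inequalities such that every admissible point of $C$ violates one of them. Mark one leaf for each member of $\mathcal B$ that is not a bound.

Consider a round that reaches step 4. Its point $y$ is admissible and is not in $Q$. If $y^\circ$ exists, it is a point of the relaxation different from $y$, so $y\prec y^\circ$. In either case $y\in C$, and $y$ violates a member of $\mathcal B$. This member is not a bound, since all bounds are in the relaxation. By Lemma 3.1, the weight of some marked leaf is doubled.

On the other hand, the addresses of a gap lie between two consecutive points $q_i$. So a round multiplies the total weight of each tree by at most $1+1/(2h)$. After $T$ complete rounds, some marked leaf has been doubled at least $T/h$ times. Therefore

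$$
2^{-D}\,2^{T/h}\le\Big(1+\frac1{2h}\Big)^T\le 2^{3T/(4h)},
$$

which gives $T\le4hD$.

A round makes $O(kh)$ walks, each costing $O(m\log m)$. Each $\rho_b$ gains at most two breakpoints per round, so it is scanned and updated in $O(hD)$ operations. Writing the relaxation takes $O(k^2h)$ operations. Since $k\le n\le m$, a round costs $O(khm\log^2m)$ apart from solving the relaxation. Multiplying by the number of rounds gives the bound. □

**3.2. Linear programs.** Here $h=k+1$. To solve a relaxation, add a variable $z$ and the inequalities $\pm y_i\le z$. Then maximize $w\cdot y,\ -z,\ -y_1,\dots,-y_k$ in turn, each over the optimal face of the previous program. This makes $k+2$ linear programs, each with $k+1$ variables and $O(p+k^3)$ inequalities.

In general we use the deterministic algorithm of Chazelle and Matoušek [5], which solves a linear program with $d$ variables and $N$ inequalities in $d^{O(d)}N$ operations.

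If $p=0$, the relaxation has two variables per inequality. We then use [10], [11, Theorem 1.1], which solves such a program and its dual deterministically in strongly polynomial time. By complementary slackness, the optimal face is obtained by turning the inequalities with positive multipliers into equations. So all $k+2$ programs have two variables per inequality, and together they cost $k^{O(1)}$ operations.

Combining this with Procedure 2.1 and Theorem 3.2 gives the main theorem.

THEOREM 3.3. *Let $S$ have $m$ inequalities in $n$ variables, at most two per inequality. Let the objective and the $p$ side inequalities of (1.1) involve only $k$ variables. A deterministic algorithm finds an optimal solution of (1.1), or reports infeasibility or unboundedness, in*

$$
O\big(mn^2\log m+k^3mn\log^4m+R\,n\log^2m\big)
$$

*arithmetic operations and comparisons. Here $R=k^{O(1)}$ if $p=0$, and $R=k^{O(k)}(p+1)$ in general.*

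For $m$ polynomial in $n$ and a sufficiently small constant $c>0$, the first term dominates in two cases:

- $p=0$ and $k\le n^c$;
- $p\le m$ and $k\le c\log n/\log\log n$.

REMARK 3.1. *Any linear programming algorithm may be used for the relaxations. The bound announced in [27] would give $R=k^{O(1)}(p+1)$ in all cases. Theorem 3.3 does not rely on it.*

**3.3. Integer programs.** Suppose now that $k$ is fixed, $p=0$, and the designated variables must be integral. Let the data be integers of at most $s$ bits. The undesignated variables remain real, and no variable need be bounded.

The finite endpoints of the intervals $I_v$ have $O(ns)$ bits, by Cramer's rule and the fact that each row has two nonzero entries. Every label in Procedure 2.2 arises from $\lambda$, or from a coordinate of $hi$, by composing the maps of at most $2n$ arcs. So each inequality of $\mathcal F$ has $O(ns)$ bits.

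A relaxation is solved by $k+2$ integer programs, as in §3.2. Each has a fixed number of variables and inequalities. Eisenbrand [14] showed that such a program, of encoding length $\ell$, can be solved in $O(\ell)$ arithmetic operations, with rounding allowed as an operation. There are $O(n\log^2m)$ rounds, and Theorem 3.2 yields the following.

THEOREM 3.4. *For fixed $k$, $p=0$, and $s$-bit integer data, problem (1.1) with integral designated variables can be solved deterministically in $O(mn^2\log m+mn\log^4m+n^2s\log^2m)$ arithmetic operations, with rounding allowed.*

## 4. Eliminating universal quantifiers.

So far all undesignated variables have been quantified existentially. Now let $\Phi(y)$ be the formula obtained by prefixing $S$ with one quantifier for each undesignated variable, in any order. Each universal variable $z_j$ ranges over a given nonempty interval $[l_j,u_j]$ with finite endpoints. We add these ranges to $S$, which does not change $\Phi$, and define $P$ and $Q$ as before. In this section $k=0$ is allowed.

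The formula holds if the existential variables can be chosen, each as a function of the universal variables before it, so that $S$ is always satisfied. We call such a choice a *strategy*, and each solution that it produces a *play*. The designated variables precede all others, and a literal has the position of its variable.

THEOREM 4.1. *In $O(mn^2\log m)$ operations one can either establish that $\Phi$ holds for no $y$, or compute bounds on the designated variables such that $\Phi(y)$ holds exactly when $y\in Q$ and $y$ satisfies these bounds. Consequently, the bound of Theorem 3.3 holds with $\Phi(y)$ in place of $S$.*

*Proof.* Assume that there is a universal variable, since otherwise there is nothing to prove. If $P$ is empty, or if some endpoint $\sigma\in\{l_j,u_j\}$ lies outside $I_{z_j}$, then $\Phi$ never holds.

Otherwise, let $A^{j\sigma}$ be the greatest point of $P_M$ with $X(z_j)\le\sigma$ and $X(\bar z_j)\le-\sigma$. It is the minimum of two outputs of Procedure 2.2, or is $hi$ if $z_j$ is constant. Let $B^{j\sigma}$ be its mirror image. Every solution of $S$ in $P_M$ with $z_j=\sigma$ lies between $B^{j\sigma}$ and $A^{j\sigma}$.

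We test whether, for all large $M$,

$$
B^{j\sigma}(v)\le A^{i\tau}(v) \tag{4.1}
$$

holds in each of the following cases:

- (a) $i\ne j$;
- (b) $i=j$ and $\sigma=\tau$;
- (c) $i=j$ and $v$ precedes $z_j$.

If the test fails, we report that $\Phi$ never holds. Otherwise we output the bounds

$$
B^{j\sigma}(v)\le y(v)\le A^{j\sigma}(v)\qquad(v\text{ designated}), \tag{4.2}
$$

keeping only the tightest ones. Bounds that depend on $M$ are omitted, since they hold for all large $M$.

After Procedure 2.1, computing the points takes $O(mn\log m)$ operations. The test takes $O(n^2)$ operations: for case (a) it suffices to know, for each $v$, the two smallest of the numbers $\min_\tau A^{i\tau}(v)$.

*Necessity.* Suppose that $\Phi(y)$ holds, and fix a strategy. There are finitely many plays in which all universal variables take endpoint values, so these plays lie in $P_M$ for large $M$. In cases (a) and (b), one of them has both $z_j=\sigma$ and $z_i=\tau$. In case (c), there are two of them that agree before $z_j$ and give $z_j$ the values $\sigma$ and $\tau$. This proves (4.1). Since every play extends $y$, we also get (4.2) and $y\in Q$.

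*Sufficiency.* Assume (4.1) and (4.2), and let $X^0$ be a solution of $S$ that extends $y$. Take $M$ large enough that $X^0\in P_M$. Put

$$
\bar A=\bigwedge_{j,\sigma}A^{j\sigma},\qquad \bar B=\bigvee_{j,\sigma}B^{j\sigma},\qquad Z=(\bar A\wedge\bar B)\vee\big(X^0\wedge(\bar A\vee\bar B)\big).
$$

Then $Z\in P$, and each $Z(v)$ lies between $\bar A(v)$ and $\bar B(v)$. By (4.2), $Z$ extends $y$.

Given a value $z_j=(1-\theta)l_j+\theta u_j$, let $A^j=(1-\theta)A^{jl_j}+\theta A^{ju_j}$, and define $B^j$ in the same way. By cases (a) and (b), $B^j\le A^i$ for all $i,j$. Set

$$
X=\Big(\bigvee_jB^j\Big)\vee\Big(Z\wedge\bigwedge_jA^j\Big)\in P .
$$

Thus $X(v)$ is the point nearest to $Z(v)$ in the intersection of the intervals $[B^j(v),A^j(v)]$. On each of the two literals of $z_j$, the point $A^j$ is at most the prescribed value and $B^j$ is at least that value. So $X$ takes the prescribed values there.

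Suppose that $v$ precedes $z_j$. By cases (a) and (c), each $B^{j\sigma}(v)$ is at most $\bar A(v)$, and by definition it is at most $\bar B(v)$. Hence it is at most $Z(v)$. Symmetrically, each $A^{j\sigma}(v)$ is at least $Z(v)$. The interval $[B^j(v),A^j(v)]$ therefore contains $Z(v)$ for every value of $z_j$, and omitting it does not change the nearest point.

It follows that $X(v)$ depends only on the universal variables that do not come after $v$, and that $X$ extends $y$. The solution $(X+X^*)/2$ of $S$ has the same properties and gives each $z_j$ its prescribed value. It is the required strategy.

For the last assertion, add the bounds (4.2) to $S$ and apply Theorem 3.3. □
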